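# Tuning the Matrix Replicator Geometry: A Convergence Threshold and a Sharp Speed Limit for Monotone Mobilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—Riemannian gradient flows for MIMO covariance optimization can be accelerated by changing the metric. We determine how far this can go, among spectral metrics whose eigenvalues follow the replicator dynamics, if the flow must remain *universal*: it must maximize every concave function with Lipschitz gradient, in every dimension and from every interior point. Such a metric is described by a *mobility* ψ, the factor by which it rotates two eigenvectors with log-eigenvalue gap z faster than matrix exponential learning. We assume that ψ is monotone and that ψ(z)/z is nonincreasing. For nondecreasing ψ, we prove that the flow is universal if and only if liminf log ψ(z)/log log z = 0 as z → ∞. This gives a sharp speed limit on a two-antenna link with a misaligned initial beam, where exponential learning has a capacity gap of order t⁻². Every rate exp(−(log t)^{1+o(1)}) is achieved there by a universal geometry of our class, and no rate exp(−(log t)^{1+ε}) with fixed ε > 0 is. The objectives that defeat the faster geometries are general concave functions, not sum rates.**

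***Index Terms*—Riemannian gradient flows; replicator dynamics; semidefinite optimization; lower bounds; MIMO.**

## I. Introduction

To achieve the sum capacity of a multiple-input and multiple-output (MIMO) multiple access channel, the users must maximize a concave function of their covariance matrices. The classical tool for this is iterative water-filling [2]. Mertikopoulos and Moustakas [1] proposed instead to follow the gradient of a Riemannian metric that is singular at the boundary of the semidefinite cone. They presented this as a method for general concave semidefinite problems, and raised the problem of optimizing the metric.

They also observed that their faster flow (RGA-1) and matrix exponential learning (MXL) [3] move the eigenvalues by the same replicator equation, but rotate the eigenvectors differently. This suggests a precise version of their problem. *If the replicator equation is kept, how fast can the eigenvectors rotate before the method stops solving general concave problems?*

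To our knowledge, MXL is the only flow of this type with an unconditional convergence guarantee in the literature [3, 4]. Its metric is Hessian, so the Bregman argument of [5] applies. However, MXL aligns a beam only at a polynomial rate; related lower bounds for quantum games appear in [6]. The guarantees for other metrics are more restricted. Limit points of RGA-1 are rest points [7]. Factorized flows, which correspond to the Bures metric, have optimal limits under suitable hypotheses provided that they converge [8]. They converge exponentially for the structured losses of two-layer linear networks [9].

In view of the above, we study the range of geometries between MXL and Bures, indexed by a nondecreasing mobility ψ with ψ(z)/z nonincreasing. Theorem 1 identifies exactly which of them maximize every concave function with Lipschitz gradient. For example, a mobility growing like log log z does, while one growing like (log z)^c does not, however small c > 0 is. Theorem 2 turns this threshold into matching bounds on a two-antenna link. Within the class of monotone mobilities, the t⁻² rate of MXL can be made superpolynomial without losing the general guarantee, but it cannot be improved to exp(−(log t)^{1+ε}). All our results concern continuous time and convergence of the objective value.

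## II. System Model

User $k\in\{1,\dots,K\}$ has $m_k$ antennas and power $P_k>0$. We identify a covariance profile with a block-diagonal matrix of size $m=\sum_k m_k$, so the feasible set is

$$\mathcal X=\{Q=\textstyle\bigoplus_kQ_k:\ Q_k\succeq0,\ \operatorname{tr}Q_k=P_k\}.\tag{1}$$

For channel matrices $H_k$, the sum rate is

$$\Phi(Q)=\log\det\big(I+\textstyle\sum_kH_kQ_kH_k^\dagger\big).\tag{2}$$

More generally, we call $\Phi$ *admissible* if it is concave, with Lipschitz gradient $V=\nabla\Phi$, on a convex neighborhood of $\mathcal X$ in the block-diagonal Hermitian matrices. The sum rate is admissible. We write $\Phi^*=\max_{\mathcal X}\Phi$ and use the real Frobenius inner product and its norm. The letters $c,C$ denote positive constants that may change from line to line.

Define the centered gradient $G=\bigoplus_kG_k$ by

$$G_k=V_k-P_k^{-1}\operatorname{tr}(Q_kV_k)\,I.\tag{3}$$

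For $Q,X\in\mathcal X$ we have the standard inequality

$$\langle G(Q),X\rangle=\langle V(Q),X-Q\rangle\ge\Phi(X)-\Phi(Q)+c\|V(Q)-V(X)\|^2.\tag{4}$$

To obtain it, take a small fixed $\eta>0$ and bound $\Phi(X+\eta(V(X)-V(Q)))$ from above by concavity at $Q$ and from below by smoothness at $X$.

**Lemma 1.** *Let $0\le\eta\le1$. If $\Phi(X)\ge\Phi(Q)-\eta$ and $\langle G_k(Q),X_k\rangle\le\eta$ for all $k$, then $\|G(Q)-G(X)\|\le C\sqrt\eta$.*

*Proof:* By (4), $\|V(Q)-V(X)\|\le C\sqrt\eta$, and every $\langle G_k(Q),X_k\rangle$ is $O(\eta)$ in absolute value. The matrices $G_k(Q)-G_k(X)$ and $V_k(Q)-V_k(X)$ differ by a multiple of $I$. Since $\langle G_k(X),X_k\rangle=0$, pairing with $X_k$ shows that this multiple is $O(\sqrt\eta)$. ∎

## III. Spectral Geometries and Eigenvector Mobility

A *mobility* is a smooth, even, positive function $\psi$ with $\psi(0)=1$, such that $\psi$ is monotone on $[0,\infty)$ and $\omega(z)=\psi(z)/z$ is nonincreasing on $(0,\infty)$. In an eigenbasis of $Q\succ0$, with eigenvalues $q_\alpha$, it defines the metric

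$$\langle A,B\rangle_Q=\sum_{\alpha,\beta}\frac{\overline{A_{\alpha\beta}}B_{\alpha\beta}}{\phi(q_\alpha,q_\beta)},\qquad \phi(x,y)=\psi\Big(\log\frac xy\Big)\frac{x-y}{\log x-\log y}.\tag{5}$$

These are kernel metrics in the sense of Hiai and Petz [10]. Since $\phi(x,x)=x$, they all extend the Shahshahani metric and share the same unit of time. The condition on $\omega$ holds whenever $\phi$ is nondecreasing in each argument. The standard examples are:

| Geometry | $\phi(x,y)$ | $\psi(z)$ |
|---|---|---|
| RGA-1 | $\sqrt{xy}$ | $(z/2)/\sinh(z/2)$ |
| MXL | logarithmic mean | $1$ |
| Wigner–Yanase | $(\sqrt x+\sqrt y)^2/4$ | $(z/4)\coth(z/4)$ |
| Bures | $(x+y)/2$ | $(z/2)\coth(z/2)$ |

**Proposition 1.** *Let $Y=\bigoplus_k\log(Q_k/P_k)$, with eigenvalues $y_\alpha\le0$. In an eigenbasis adapted to the blocks, the gradient flow of an admissible $\Phi$ on $\mathcal X$ is*

$$\dot Q_{\alpha\beta}=\phi(q_\alpha,q_\beta)G_{\alpha\beta},\qquad\text{equivalently}\qquad\dot Y_{\alpha\beta}=\psi(y_\alpha-y_\beta)G_{\alpha\beta}.\tag{6}$$

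*The ordered eigenvalues of $Y$ are Lipschitz in $t$ with constant $\max_{\mathcal X}\|G\|$, and interior trajectories exist for all $t\ge0$.*

*Proof:* The blocks of $\dot Q$ in (6) are traceless, and $\langle\dot Q,B\rangle_Q=\langle V,B\rangle$ for every $B$ with traceless blocks. Thus $\dot Q$ is the gradient. The second form follows from the Daleckii–Krein formula [11]: in an eigenbasis of a Hermitian matrix $A$ with eigenvalues $a_\alpha$,

$$\Big(\frac d{dt}f(A)\Big)_{\alpha\beta}=\frac{f(a_\alpha)-f(a_\beta)}{a_\alpha-a_\beta}\,\dot A_{\alpha\beta},\tag{7}$$

where the quotient is $f'(a_\alpha)$ at equal eigenvalues. Finally, $\dot Y$ and $G$ have the same compression to each eigenspace of $Y$. This gives the Lipschitz bound and excludes blow-up. ∎

As a benchmark, take one user with two antennas, unit power and $H=(1,0)$, so that $\Phi=\log(1+Q_{11})$. Let $Q(0)\succ0$ be real, with distinct eigenvalues and leading eigenvector at an angle in $(0,\pi/4)$ from the first axis. We call this the *misaligned link*, and write $\operatorname{gap}(t)=\Phi^*-\Phi(Q(t))$. It is the non-diagonal counterpart of the example used in [1] to compare geometries.

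**Proposition 2.** *On the misaligned link, the difference $z(t)>0$ between the eigenvalues of $Y$ satisfies $z(t)\asymp t$ as $t\to\infty$, and*

$$\operatorname{gap}(t)\asymp e^{-z(t)}+\exp\Big(-2\int_1^{z(t)}\frac{\psi(x)}x\,dx\Big).\tag{8}$$

*Proof:* Let $\vartheta$ be the angle of the leading eigenvector, and let $a=1/(1+Q_{11})\in[1/2,1]$. Then (6) reads

$$\dot z=a\cos2\vartheta,\qquad\dot\vartheta=-a\,\omega(z)\sin\vartheta\cos\vartheta.$$

Hence $\vartheta$ decreases, $z\asymp t$, and $\frac d{dt}\log\sin2\vartheta=-\omega(z)\dot z$. The claim follows because $\operatorname{gap}\asymp1-Q_{11}\asymp e^{-z}+\sin^2\vartheta$. ∎

*Remark.* The gap is thus of order $t^{-2}$ for MXL and exponentially small for Bures. For RGA-1 the integral in (8) stays bounded and the gap does not vanish, so the convergence claim of [1, Theorem 1] does not hold for that flow.

## IV. Convergence Analysis

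Call $\psi$ *universal* if $\Phi(Q(t))\to\Phi^*$ for every set (1), every admissible $\Phi$ and every interior trajectory of (6). Our main results are as follows.

**Theorem 1.** *A nondecreasing mobility is universal if and only if*

$$\liminf_{z\to\infty}\frac{\log\psi(z)}{\log\log z}=0.\tag{9}$$

*If the lower limit exceeds some $b\in(0,1]$, then for one user with $3\lceil4/b\rceil+7$ antennas there are an admissible $\Phi$ and an interior trajectory with $\sup_t\Phi(Q(t))<\Phi^*$.*

**Theorem 2.** *Consider the misaligned link.*

*i. For every universal mobility and every $\epsilon>0$, there are arbitrarily large $t$ with $\operatorname{gap}(t)\ge\exp(-(\log t)^{1+\epsilon})$.*

*ii. For every function $\epsilon(t)\to0$, some universal mobility has $\operatorname{gap}(t)\le\exp(-(\log t)^{1+\epsilon(t)})$ for all large $t$.*

*Proof of Theorem 2:* If $\psi$ is nonincreasing, (8) gives $\operatorname{gap}(t)\ge ct^{-2}$ for large $t$. Otherwise, Theorem 1 provides arbitrarily large $z$ with $\int_1^z\omega\le\psi(z)\log z=(\log z)^{1+o(1)}$. This proves (i).

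For (ii), choose a smooth, concave, increasing and unbounded $g(x)=o(x)$ with $g(\log\log t)\ge\epsilon(t)\log\log t$ for large $t$. Put $\psi(z)=\exp g(\log\log z)$ for large $z$. Since $z\psi'/\psi\to0$, this extends to a nondecreasing mobility, which satisfies (9). Since $g'\to0$, we have $\psi(z)\sim\psi(t)$ uniformly for $t^{1/4}\le z\le z(t)$. Therefore $2\int_1^{z(t)}\omega\ge(3/2-o(1))\psi(t)\log t$, and (8) applies. ∎

The rest of this section proves the sufficiency of (9). Necessity is proved in Section V.

Fix a nondecreasing mobility. The definition gives

$$\psi\ge1,\qquad0\le z\psi'(z)\le\psi(z),\qquad|\omega'(z)|\le\psi(z)/z^2\qquad(z>0).\tag{10}$$

It also gives $q_\alpha/(1+|y_\alpha-y_\beta|)\le\phi(q_\alpha,q_\beta)\le C$ within each block. Since $\dot\Phi=\sum\phi(q_\alpha,q_\beta)|G_{\alpha\beta}|^2$ and $G$ is Lipschitz in $Q$, we obtain

$$\|\dot G\|^2\le C\dot\Phi\ \text{ a.e.},\qquad\dot\Phi\ge\sum_{\alpha,\beta}\frac{q_\alpha|G_{\alpha\beta}|^2}{1+|y_\alpha-y_\beta|}.\tag{11}$$

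Call $z_\alpha=1-y_\alpha$ the *depth* of an eigenvector. Order the depths over all users as $1\le z_1\le\dots\le z_m$, and put $z_{m+1}=\infty$. Note that $z_1\le1+\log m$ and $q_\alpha\le Ce^{-z_\alpha}$. When $z_r<z_{r+1}$, let $\Pi_r$ be the projector onto the first $r$ eigenvectors. It is block-diagonal, and (7) gives $\dot\Pi_r=A+A^\dagger$, where the nonzero entries of $A$ are

$$A_{\beta\alpha}=\omega(z_\beta-z_\alpha)G_{\beta\alpha},\qquad\alpha\le r<\beta.\tag{12}$$

Now assume (9). Take a sequence $\bar z\to\infty$ with $\Lambda:=\psi(\bar z)=(\log\bar z)^{o(1)}$, and set $\varepsilon=(\log\bar z)^{-1/2}$. The intervals $[\varepsilon^{-i},\varepsilon^{-i-1}]$, for $0\le i<\lfloor1/\varepsilon\rfloor$, all end by time $\varepsilon^{-1/\varepsilon}=o(\bar z)$. As $\Phi$ is bounded and nondecreasing, one of them, $[T,T/\varepsilon]$, satisfies

$$\int_T^{T/\varepsilon}\dot\Phi\,dt\le C\varepsilon,\qquad z_m\le\bar z\ \text{ on }[T,T/\varepsilon].\tag{13}$$

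Every value of $\psi$ used below is therefore at most $\Lambda$.

All quantities now depend on the index of this sequence. We suppress the index, take it large, and pass to subsequences freely. For nonnegative $x,y$, write

- $x\ll y$ if, for some $a>0$, eventually $x\le\varepsilon^ay$;
- $x\lesssim y$ if, for every $a>0$, eventually $x\le\varepsilon^{-a}y$.

A quantity is *negligible* if its norm is $\ll1$. We have $\Lambda\lesssim1$ and $\log(1/\varepsilon)\lesssim1$. If one of the relations $x\ll y$ and $y\lesssim x$ fails, the other holds along a subsequence. A quantity that is negligible for every choice of times in given sets is uniformly negligible on them, as one sees by choosing near-maximizers.

A pair $(r,t)$, with $t\in[T,T/\varepsilon]$ and defined along any subsequence, is a *cut* if

$$z_r(t)\ll\min\{z_{r+1}(t),\,T/\varepsilon-t\}.$$

Let $\lambda_r(t)$ be the positive part of the largest eigenvalue of $\Pi_rG\Pi_r$. The next result says that, at a cut, the flow has essentially solved the problem restricted to the range of $\Pi_r$.

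**Proposition 3.** *At every cut $(r,t)$, we have $\lambda_r(t)\ll1$.*

This proves sufficiency. Indeed, $z_m(T)\le CT$, so $(m,T)$ is a cut. Then (4) gives $\Phi^*-\Phi(Q(T))\le C\lambda_m(T)\to0$, and $\Phi(Q(t))$ is nondecreasing.

*Proof:* We use strong induction on $r$. Suppose that $(r,t_0)$ is a cut and that $1\lesssim\lambda_r(t_0)$ along a subsequence. We will find a long interval on which $G$ is almost constant, and show that its positive eigenvalue is incompatible with $Y\preceq0$.

*Step 1: Choice of scale.* Let $L=\min\{z_{r+1}(t_0),T/\varepsilon-t_0\}$ and $H=(L/z_r(t_0))^{1/2}$, so that $1\ll H$. On $J=[t_0,t_0+2Hz_r(t_0)]$ we have $z_r\ll L$, while $z_{r+1}$ and $T/\varepsilon-t$ are at least $L/2$. By (12), uniformly for $s,t\in J$,

$$\|\Pi_r(t)-\Pi_r(s)\|\ll1,\qquad\|(I-\Pi_r(t))Q(s)^{1/2}\|\ll1.\tag{14}$$

It follows that $1\lesssim\lambda_r(t)$ for every choice of $t\in J$. Otherwise $\lambda_r(t)\ll1$ along a subsequence. Lemma 1, with $Q=Q(t)$ and $X=Q(t_0)$, would then make $G(t)-G(t_0)$ negligible, and hence also $\lambda_r(t_0)$.

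We next use a doubling argument familiar from blow-up analysis. There is a time $t_*$ such that, with $\tau=z_r(t_*)$,

$$z_r\ge\tau/2\quad\text{on }[t_*,t_*+H\tau]\subset J.$$

To find it, start at $t_0$. Whenever the inequality fails, move to a time at which it fails and repeat. Each move halves $z_r\ge1$, so the process stops, and the intervals involved have total length at most $2Hz_r(t_0)$.

Let $j\ge0$ be the least integer for which, along some subsequence, there are times $t_1\ge t_*$ with

$$t_1-t_*\lesssim\tau\lesssim z_{j+1}(t_1).$$

Taking $t_1=t_*$ shows that $j<r$. Fix such a subsequence and such times, and put

$$\lambda=\lambda_r(t_1),\qquad\Delta=2\sqrt m\,z_r(t_1)/\lambda,\qquad J_1=[t_1,t_1+\Delta].$$

Then $c\tau\le\Delta\lesssim\tau$ and $J_1\subset[t_*,t_*+H\tau]$.

We claim that $G$ has negligible oscillation on $J_1$. If $j=0$, then $\tau\lesssim1$, and by (11) and (13) the oscillation is at most $C\sqrt{\Delta\varepsilon}\ll1$. Steps 2 and 3 treat the case $j\ge1$.

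*Step 2: The gradient is almost constant until $z_{j+1}$ becomes small.* By minimality of $j$, the number $\eta=\max_{J_1}z_j/\tau$ is negligible. Hence $(j,t)$ is a cut for $t$ in

$$J_2=\{t\in J_1:\ z_{j+1}(t)\ge\sqrt\eta\,\tau\},$$

and the induction hypothesis applies there. Choose a negligible $\nu\ge\max\{\varepsilon,\sqrt\eta,\tau/L\}$ that bounds both quantities in (14), and also bounds $\lambda_j$ and $\|(I-\Pi_j)Q^{1/2}\|$ on $J_2$.

Put $\zeta=\nu^{1/10}$ and $h=\zeta\tau/\Lambda$. Let $t_2$ be the first time in $J_1$ at which $z_{j+1}=\zeta\tau$, or the right endpoint of $J_1$ if there is none. Then $[t_1,t_2]\subset J_2$. Also $t_2-t_1\ge h$, since depths are Lipschitz and $\zeta\tau\ll\min\{z_{j+1}(t_1),\Delta\}$.

Fix $s\in[t_1,t_2]$, and set $U=Q(s)^{1/2}$ and $g=g(s)=\|\Pi_r(s)G(s)U\|$. At a variable time $t\in[t_1,t_2]$, write $\Sigma=\Pi_r-\Pi_j$ and

$$d=\|(I-\Pi_j)U\|,\qquad w=\|\Sigma G\Pi_jU\|,\qquad\delta=\|V(t)-V(s)\|.$$

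Blockwise multiples of $I$ do not contribute to $\Sigma G\Pi_j$. We may thus replace $G(t)$ in $w$ by $G(s)+V(t)-V(s)$, which gives

$$w\le\delta+g+C(d+\nu).$$

Next, apply (4) with $X=UU^\dagger$, and split $U=\Pi_jU+\Sigma U+(I-\Pi_r)U$. This gives

$$c\delta^2\le C\nu+2wd+Cd^2.$$

Combining the two inequalities, we get

$$\delta+w\le C(d+g+\sqrt\nu).\tag{15}$$

Now write $\dot\Pi_j=A+A^\dagger$ as in (12). We have $\|A^\dagger U\|\le Cd/h$. The rows $\beta>r$ of $A$ have norm at most $C\Lambda/L\le C\nu/h$. In the remaining rows, replace $\omega(z_\beta-z_\alpha)$ by $\omega(z_\beta)$. By (10), the error is at most $C\Lambda z_j/z_{j+1}^2\le C\nu/h$. After this replacement, these rows contribute at most $w/h$ to $\|AU\|$. So (15) yields

$$|\dot d|\le\|\dot\Pi_jU\|\le\frac Ch(d+g+\sqrt\nu),\qquad d(s)\le\nu.$$

By Grönwall's inequality, $d\le C(g+\sqrt\nu)$ when $|t-s|\le h$. Since $\langle G_k(t),Q_k(s)\rangle\le C(\nu+d)$ for each $k$, Lemma 1 and the boundedness of $G$ give

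$$\|G(t)-G(s)\|\le C\big(g(s)+\sqrt\nu\big)^{1/2}\qquad(|t-s|\le h).\tag{16}$$

Finally, (11) and (14) give $g(s)^2\le z_r(s)\dot\Phi(s)+C\nu^2$, so $\int_{J_1}g^2\lesssim\nu\tau$. Every subinterval of $[t_1,t_2]$ of length $h$ therefore contains an $s$ with $g(s)^2\lesssim\nu/\zeta$. We can cover $[t_1,t_2]$ by $\lesssim1/\zeta$ such subintervals. By (16), the oscillation of $G$ on $[t_1,t_2]$ is $\lesssim\zeta^{-1}(\nu/\zeta)^{1/4}=\nu^{1/8}$, which is negligible.

*Step 3: The depth $z_{j+1}$ does not become small.* Suppose that $z_{j+1}(t_2)=\zeta\tau$. Since $z_r\ge\tau/2$, along a subsequence there is an $i$ with $j<i<r$ and $z_i(t_2)\ll\tau\lesssim z_{i+1}(t_2)$. Then $(i,t_2)$ is a cut, so $\lambda_i(t_2)\ll1$ by induction. Put

$$\rho=\frac{\min\{z_{j+1}(t_1),z_{i+1}(t_2)\}}{\log(1/\varepsilon)},\qquad E=e^{Y/\rho}.$$

Then $\Delta\lesssim\rho$, $\operatorname{tr}E(t_1)\le j+C\varepsilon$, and $E(t_2)-\Pi_i(t_2)$ is negligible. Thus $\operatorname{tr}E$ increases by at least $1/2$ between $t_1$ and $t_2$.

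On the other hand, (7) gives $\dot E_{\alpha\beta}=c_{\alpha\beta}G_{\alpha\beta}$ with $0\le c_{\alpha\beta}\le\Lambda/\rho$. Using $\operatorname{Re}(\bar xy)\ge-|x-y|^2/4$, we obtain

$$\frac d{dt}\langle G(t_2),E(t)\rangle\ge-\frac\Lambda{4\rho}\|G(t)-G(t_2)\|^2.$$

At $t=t_2$, the quantity $\langle G(t_2),E(t)\rangle$ has a negligible upper bound. By Step 2, it then has one throughout $[t_1,t_2]$, and so does $\langle G(t),E(t)\rangle=\rho\frac d{dt}\operatorname{tr}E$. As $\Delta\lesssim\rho$, the increase of $\operatorname{tr}E$ is at most negligible, a contradiction. Hence $[t_1,t_2]=J_1$, which proves the claim of Step 1.

*Step 4: Conclusion.* Let $B=\Pi_rY\preceq0$, $\hat G=\Pi_rG\Pi_r$ and $\Gamma=\hat G(t_1)$. We have shown that $\hat G-\Gamma$ is negligible on $J_1$. By (7),

$$\dot B_{\alpha\beta}=\psi(y_\alpha-y_\beta)\hat G_{\alpha\beta}+O(\Lambda z_r/L),$$

and the last term is negligible. The matrix $B$ is diagonal in this basis, $\psi(0)=1$, and $1\le\psi\le\Lambda$. Therefore, for some negligible $\nu_1$,

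$$\langle B,\dot B-\Gamma\rangle\le\nu_1\|B\|,\qquad\langle\Gamma,\dot B-\Gamma\rangle\ge-\nu_1.$$

Since $\|B\|\le C\Delta$ on $J_1$, it follows that $\frac d{dt}\|B-(t-t_1)\Gamma\|^2\le C\nu_1\Delta$. Integrating and using $B\preceq0$, we find

$$\lambda^2\Delta^2\le\|B(t_1+\Delta)-\Delta\Gamma\|^2\le mz_r(t_1)^2+C\nu_1\Delta^2=\tfrac14\lambda^2\Delta^2+C\nu_1\Delta^2.$$

Thus $\lambda\ll1$, contradicting Step 1. ∎

## V. Counterexamples Above the Threshold

We first design a trajectory and then fit an objective to it. This relies on the following extension theorem, stated here for concave functions.

**Theorem** (Azagra and Mudarra [12])**.** *Let $S$ be any subset of a Euclidean space. Suppose that a real function $F$ and a vector field $V$ on $S$ satisfy, for some $c>0$,*

$$\langle V(Q),X-Q\rangle-F(X)+F(Q)\ge c\|V(Q)-V(X)\|^2\qquad(Q,X\in S).\tag{17}$$

*Then there is a concave $\Phi$ on the whole space, with Lipschitz gradient, such that $\Phi=F$ and $\nabla\Phi=V$ on $S$.*

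As in the classical "Mexican hat" examples [13], our trajectory winds forever while gaining a finite amount of objective value. Convex counterexamples built by interpolation appear in [14], and our hierarchy of frequencies is reminiscent of Assouad's embedding [15].

The construction has four ingredients. Oscillating eigenvectors keep a profitable direction almost unpowered. The main beam is turned indirectly, through a direction of much smaller depth. A chain of faster and weaker rotations then makes the total gain finite. Finally, a slowly drifting angle keeps successive turns apart.

### A. Parameters

Let $\psi$ be nondecreasing, and let the lower limit in (9) exceed $b\in(0,1]$. Parametrize time by $t=20e^{s/20}$, and denote $d/ds$ by a prime. Set

$$\gamma=s^{-b},\qquad\ell=\lceil4/b\rceil,\qquad\kappa=\gamma^\ell\le s^{-4}.$$

All $o(\cdot)$ terms refer to $s\to\infty$. By the choice of $b$,

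$$1/\psi(z)=o(\gamma)\quad\text{uniformly for }|z|\ge e^{s/30}.\tag{18}$$

Let $\mu_0=N_0=a_0=1$ and $N_1=1/\gamma$. For $1\le i\le\ell$, define

$$\mu_i=\gamma^{2^i},\qquad N_{i+1}=\mu_iN_i^2/\kappa,\qquad a_i=\mu_i/N_{i+1}=\kappa/N_i^2.\tag{19}$$

These are powers of $s$. By induction, $N_{i+1}/N_i=\gamma^{-(\ell-i)2^{i-1}}$, so $N_1\le\dots\le N_\ell=N_{\ell+1}$.

Choose angles $\theta_0=s,\theta_1,\dots,\theta_\ell$ with $\theta_i'=N_i$. Put $\vartheta_0=\theta_0$, $\vartheta_i=\theta_{i+1}$ for $1\le i<\ell$, and $\vartheta_\ell=\theta_\ell$. With $Z_i=e^{s/20}a_i$, we have, for all $i$ and all $s$ beyond some $s_*$,

$$a_i\vartheta_i'=\mu_i,\qquad Z_i\ge e^{s/30},\qquad\tfrac1{40}\le(\log Z_i)'\le\tfrac1{20}.\tag{20}$$

The drifting angle is

$$\sigma(s)=\int_s^\infty\!\!\int_{s_*}^\infty e^{-|r-x|}\varrho(x)\,dx\,dr,\qquad\varrho=|\gamma'|+\sum_{i=0}^\ell\Big[\frac1{\psi(Z_i/2)}-\frac1{\psi(20Z_i)}\Big].\tag{21}$$

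Each bracket is the mass of $[Z_i(x)/2,20Z_i(x)]$ under the finite measure $-d(1/\psi)$. By (20), a given point lies in this interval only for a set of $x$ of bounded length. So $\varrho$ is integrable, $\sigma$ decreases strictly to $0$, and $|\sigma''|\le|\sigma'|\le C$.

For $s<\bar s$, write $h=\bar s-s$ and $\delta f=f(\bar s)-f(s)$, and define $D\ge0$ by

$$D^2=(\delta\sigma)^2+\sum_{i=0}^\ell\mu_i(\bar s)\sin^2(\delta\theta_i).\tag{22}$$

Call $f$ *slow* if it is bounded and Lipschitz, and $|\delta f|\le C|\delta\sigma|$ whenever $h\ge1$. Smooth functions of slow functions are slow.

**Lemma 2.** *The functions $\sigma$, $\sigma'$, the powers $s^{-a}$ with $a\ge b$, and $1/\psi(pZ_i)$ are slow, the last uniformly in $p\in[1,10]$. Moreover,*

$$s^{-2}+\max_{[s,\bar s]}|\sigma'|\le C|\delta\sigma|,\qquad\int_s^{\bar s}\kappa\le CD^2\qquad(h\ge1),\tag{23}$$

$$h^2+\kappa h\min\{1,N_\ell h\}\le CD^2\qquad(h\le1),\tag{24}$$

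*where $\kappa$ and $N_\ell$ in (24) are evaluated at $\bar s$.*

*Proof:* Let $h\ge1$. From (21) and $|\sigma''|\le|\sigma'|$, we get

$$\int_s^{\bar s}\varrho+\max_{[s,\bar s]}|\sigma'|\le C|\delta\sigma|.$$

Since $\varrho\ge|\gamma'|\ge bx^{-2}$ and $\int_s^{\bar s}\kappa\le s^{-2}\int_s^{\bar s}x^{-2}dx$, this gives (23) and the slowness of the first three kinds of function.

If $x_0\in[s,\bar s]$, then $pZ_i(x_0)\in[Z_i(x)/2,20Z_i(x)]$ for every $x\in[s,\bar s]$ with $|x-x_0|\le1$. By Fubini's theorem, $|\delta(1/\psi(pZ_i))|\le\int_s^{\bar s}\varrho$. The Lipschitz property of $1/\psi(pZ_i)$ follows from (10) and (20).

Now let $h\le1$. The term $i=0$ of (22) gives $D\ge ch$. Let $i\le\ell$ be the largest index with $N_i(\bar s)h\le1$. Then $D^2\ge c\mu_iN_i^2h^2\ge c\kappa N_{i+1}h^2$. Either $N_{i+1}h>1$ or $i=\ell$, and (24) follows in both cases. ∎

### B. The trajectory

Define

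$$p_\pm(\vartheta)=-6\pm(2+\sin2\vartheta)-\tfrac14\sin4\vartheta.$$

The numbers $-p_+$, $-p_-$ and $p_+-p_-$ lie in $[2,9.25]$. Writing $\partial$ for $d/d\vartheta$, we have

$$\cos^2\vartheta\;\partial p_++\sin^2\vartheta\;\partial p_-=2\cos^22\vartheta-\cos4\vartheta=1.\tag{25}$$

We say that an orthonormal pair $(v,w)$ *carries level $i$* if

$$e_+=\cos\vartheta_i\,v+\sin\vartheta_i\,w,\qquad e_-=-\sin\vartheta_i\,v+\cos\vartheta_i\,w$$

are eigenvectors of $Y$ with eigenvalues $Z_ip_\pm(\vartheta_i)$.

Our matrix $Y(s)$ has diagonal blocks numbered $0,\dots,\ell$. Block $i$ contains a unit eigenvector $u$ with eigenvalue $0$, called its *beam*, and a pair $(v,w)$ carrying level $i$.

For $i\ne1$, the block has size $3$ and

$$u=(\cos\theta,\sin\theta,0),\qquad v=(-\sin\theta,\cos\theta,0),\qquad w=(0,0,e^{\mathrm i\theta}).\tag{26}$$

Here $\theta=\sigma$ in block $0$, and $\theta=\theta_i$ in block $i\ge2$.

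Block $1$ acts on $(\mathbb C^2\otimes\mathbb C^3)\oplus\mathbb Cf_0$, where $f_0$ is a unit vector. Let $(u_0,v_0,w_0)$ be the frame (26) at $\theta=\theta_0$. Put $f_1=(\cos\theta_1,\sin\theta_1)$, $f_2=(-\sin\theta_1,\cos\theta_1)$ and $\chi=(1+\gamma^2)^{-1/2}$, and use the orthonormal frame

$$\begin{aligned}u&=f_1\otimes u_0,&v&=\chi(f_2\otimes u_0+\gamma f_1\otimes v_0),&w&=e^{\mathrm i(\theta_0+\theta_1)}f_0,\\v_2&=f_2\otimes v_0,&v_1&=\chi(f_1\otimes v_0-\gamma f_2\otimes u_0),&w_j&=f_j\otimes w_0\ \ (j=1,2).\end{aligned}\tag{27}$$

The additional pairs $(v_1,w_1)$ and $(v_2,w_2)$ both carry level $0$. We call their eigenvectors $e_{j\pm}$ *deep*. Differentiation gives

$$\begin{aligned}u'&=v/(\chi\gamma),&v'&=-u/(\chi\gamma)+\chi^2\gamma'v_1+2\chi v_2,\\v_1'&=\chi(\gamma^{-1}-\gamma)v_2-\chi^2\gamma'v,&v_2'&=-\chi(\gamma^{-1}-\gamma)v_1-2\chi v,\\w_1'&=\gamma^{-1}w_2+\mathrm iw_1,&w_2'&=-\gamma^{-1}w_1+\mathrm iw_2.\end{aligned}\tag{28}$$

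In particular, the velocity of the beam has no deep component.

The total dimension is $3\ell+7$. We assign all blocks to a single user of power $P=\ell+1$, and set $Q=Pe^Y/\operatorname{tr}e^Y$. We define $V(s)$ by $\dot Y_{\beta\alpha}=\psi(y_\beta-y_\alpha)V_{\beta\alpha}$. In the moving eigenbasis $(e_\alpha)$, this means

$$V_{\alpha\alpha}=e^{-s/20}y_\alpha',\qquad V_{\beta\alpha}=e^{-s/20}\,\frac{y_\alpha-y_\beta}{\psi(y_\alpha-y_\beta)}\,e_\beta^\dagger e_\alpha'\quad(\beta\ne\alpha).\tag{29}$$

Since $\frac d{dt}\log\operatorname{tr}e^Y=\operatorname{tr}(QV)/P$, the curve $Q$ solves (6) for any objective whose gradient at $Q(s)$ is $V(s)$.

We now list the entries of $V$. In every block, $u'=Mv$ and $w'=\mathrm i\tilde Mw$. In block $0$ we have $M=\tilde M=\sigma'$, and in block $i\ge2$ we have $M=\tilde M=N_i$. In block $1$, $M=N_1/\chi$ and $\tilde M=N_1(1+\gamma)$. On the span of $u,v,w$ in block $i$, (29) gives $V_{uu}=0$ and

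$$\begin{aligned}V_{\pm\pm}&=\mu_i\,\partial p_\pm+(a_i'+a_i/20)\,p_\pm,\\V_{-+}&=\frac{(p_+-p_-)(\mu_i+\mathrm i\,a_i\tilde M\sin\vartheta_i\cos\vartheta_i)}{\psi(Z_i(p_+-p_-))},\\V_{\pm u}&=-\frac{a_iMp_\pm}{\psi(Z_ip_\pm)}\,e_\pm^\dagger v.\end{aligned}\tag{30}$$

All these entries are $O(\mu_i)$.

Block $1$ has three further kinds of nonzero entries, together with their adjoints.

1. Within each deep pair, the entries are given by the first two lines of (30), with $i=0$ and $\tilde M=1$.
2. Between the two deep pairs, only vectors with different eigenvalues contribute. Their coefficients in (29) are
$$e_{2-}^\dagger e_{1+}'=-e_{1-}^\dagger e_{2+}'=\sin\theta_0\cos\theta_0\,\frac{1-\chi(1-\gamma^2)}\gamma,$$
which is smooth at $\gamma=0$. These entries of $V$ are $o(\gamma)$ by (18).
3. Between a deep vector $e_\beta$ and $e_\alpha\in\{e_+,e_-\}$, the coefficient is $e_\beta^\dagger e_\alpha'=(e_\beta^\dagger v')(v^\dagger e_\alpha)$, which is bounded by (28).

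In the third kind, replace $y_\alpha-y_\beta$ by $-y_\beta$, where $y_\beta=Z_0p_\beta$ and $p_\beta$ is one of $p_\pm(\theta_0)$. Summing over $\alpha$, this part of $V$ becomes

$$-\sum_{\beta\text{ deep}}\frac{p_\beta}{\psi(Z_0p_\beta)}(e_\beta^\dagger v')\,e_\beta v^\dagger+\text{adjoint}+\mathcal E.\tag{31}$$

By (10), the function $z/\psi(z)$ is $1$-Lipschitz, so the error satisfies $\|\mathcal E\|\le Ca_1\le Cs^{-4}$. It also satisfies $\|\mathcal E'\|\le C$. Indeed, its scalar factors have bounded derivatives because $e^{-s/20}y_\alpha$ and $e^{-s/20}y_\alpha'$ are bounded for all eigenvalues. Its frame factors have derivatives $O(N_2)$, and $a_1N_2\le1$.

By (25), (18) and $9.25/20<1/2$, we conclude that for large $s$,

$$v^\dagger Vv\ge\mu_i/2\ \text{ in block }i,\qquad v_j^\dagger Vv_j\ge1/2,\qquad|v_j^\dagger Vv|+|v_1^\dagger Vv_2|=o(\gamma).\tag{32}$$

### C. Fitting a concave objective

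**Lemma 3.** *For large $s$ and all $\bar s>s$, we have $\|\delta V\|\le CD$.*

*Proof:* Regard $\theta=(\theta_0,\dots,\theta_\ell)$ as free variables in the formulas above, so that $V(s)=\mathcal V(s,\theta(s))+\mathcal E(s)$. Adding $\pi$ to an angle preserves the eigenvalues and changes the eigenvectors only by signs. Hence $\mathcal V$ is $\pi$-periodic in each angle. By Lemma 2, it is slow in $s$, uniformly in $\theta$.

We claim that $\|\partial\mathcal V/\partial\theta_i\|\le C\sqrt{\mu_i}$ for all $i$. By (10), an angular derivative of a factor $1/\psi$ is at most a constant times that factor. We check each part of $\mathcal V$.

- The terms (30) of block $0$ involve only $\theta_0$. Those of block $i\ge1$ have angular derivatives $O(\mu_i)$, and involve only angles $\theta_j$ with $j\le i+1$. For these angles, $\mu_i\le\sqrt{\mu_j}$.
- The off-diagonal deep terms and the sum in (31) involve only $\theta_0$ and $\theta_1$. Their angular derivatives are $o(\gamma)$, and $\gamma=\sqrt{\mu_1}$.
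- The diagonal deep terms are functions of $\theta_0$ times the projectors $e_{1\pm}e_{1\pm}^\dagger+e_{2\pm}e_{2\pm}^\dagger$. These projectors are smooth in $(\theta_0,\theta_1,\gamma)$. At $\gamma=0$ they do not depend on $\theta_1$, because $f_1f_1^\dagger+f_2f_2^\dagger=I$. Their $\theta_1$-derivatives are therefore $O(\gamma)$.

This proves the claim. By periodicity,

$$\|\mathcal V(\bar s,\theta(\bar s))-\mathcal V(\bar s,\theta(s))\|\le C\sum_i\sqrt{\mu_i(\bar s)}\,|\sin\delta\theta_i|\le CD.$$

The remaining differences, $\mathcal V(\bar s,\theta(s))-\mathcal V(s,\theta(s))$ and $\delta\mathcal E$, are $O(h)$ for $h\le1$ and $O(|\delta\sigma|)$ for $h\ge1$. Both bounds are $O(D)$. ∎

Let $F(s)$ be a primitive of $\langle V,Q'\rangle$. The left side of (17) for the points $Q(s_1),Q(s_2)$ is then

$$\mathcal B(s_1,s_2)=\int_{s_1}^{s_2}\langle V(s_1)-V(r),Q'(r)\rangle\,dr.$$

**Lemma 4.** *For large $s$ and all $\bar s>s$, both $\mathcal B(s,\bar s)$ and $\mathcal B(\bar s,s)$ are at least $cD^2$.*

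*Proof:* Let $\{s_1,s_2\}=\{s,\bar s\}$. Write $Q=U+R$, where $U=\bigoplus uu^\dagger$ is the projector onto the beams. Write $V=V^\circ+V^\times$, where $V^\times=UV+VU$ collects the entries $V_{\pm u}$ and their adjoints. Then $V^\circ U=0$, so $\langle V^\circ,U\rangle=\langle V^\circ,U'\rangle=0$, and

$$\begin{aligned}\mathcal B(s_1,s_2)=\langle V^\circ(s_1),U(s_2)\rangle&+\int_{s_1}^{s_2}\langle V^\times(s_1)-V^\times(r),U'(r)\rangle\,dr\\&+\int_{s_1}^{s_2}\langle V(s_1)-V(r),R'(r)\rangle\,dr.\end{aligned}\tag{33}$$

*The first term is at least $cD^2$.* By (26) and (32), block $0$ contributes at least $\frac12\sin^2\delta\sigma$, and block $i\ge2$ contributes at least $\frac12\mu_i(\bar s)\sin^2\delta\theta_i$.

In block $1$, expand $u(s_2)=\xi_*u+\xi v+\xi_1v_1+\xi_2v_2$ in the frame at $s_1$. The coefficients are real. By (32), this block contributes at least $\frac14(\gamma^2\xi^2+\xi_1^2+\xi_2^2)$, with $\gamma=\gamma(s_1)$. Writing $d_i=\theta_i(s_2)-\theta_i(s_1)$, we read from (27) that

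$$\cos d_1\sin d_0=\chi(\xi_1+\gamma\xi),\qquad\sin d_1\cos d_0=\chi(\xi-\gamma\xi_1),\qquad\sin d_1\sin d_0=\xi_2.$$

Hence $\sin^2d_0+\gamma^2\sin^2d_1\le4(\gamma^2\xi^2+\xi_1^2+\xi_2^2)$. This supplies the terms $i=0,1$ of (22).

*The second term is $o(D^2)$.* In block $i\ge1$, (30) and (18) give

$$\|U'\|\le CN_i,\qquad\|V^\times\|=o(a_iN_i),\qquad\|(V^\times)'\|=o(a_iN_iN_{i+1}).$$

Recall that $a_iN_i^2=\kappa$. For $h\le1$, the block contributes $o(\kappa h\min\{1,N_\ell h\})$. For $h\ge1$, we integrate the term containing $V^\times(s_1)$ exactly, and obtain the bound

$$C\|V^\times(s_1)\|+\int_s^{\bar s}\|V^\times\|\,\|U'\|=o\Big(\int_s^{\bar s}\kappa\Big).$$

In block $0$, we have $\|U'\|\le C|\sigma'|$ and $\|V^\times\|+\|(V^\times)'\|=o(|\sigma'|)$. Its contribution is $o(h^2)$ for $h\le1$, and $o(|\delta\sigma|\max_{[s,\bar s]}|\sigma'|)$ for $h\ge1$. All four bounds are $o(D^2)$ by Lemma 2.

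*The third term is $o(D^2)$.* The nonzero eigenvalues of $Y$ are at most $-e^{s/30}$, so $\|R\|+\|R'\|\le\exp(Cs-e^{s/30})$. Moreover, $V$ is bounded and $V'$ grows at most polynomially. The term is thus $o(h^2)$ for $h\le1$ and $o(\int_s^{\bar s}\kappa)$ for $h\ge1$. Lemma 2 applies again. ∎

*Proof of necessity in Theorem 1:* Restrict the trajectory to $s\ge s_0$, with $s_0$ large. The map $s\mapsto Q(s)$ is injective, because the beam of block $0$ determines $\sigma(s)$. By Lemmas 3 and 4, the data $(F,V)$ satisfy (17) on its image. The extension theorem provides an admissible $\Phi$ with $\nabla\Phi(Q(s))=V(s)$, so $Q$ is an interior trajectory of (6) for $\Phi$.

Now let $X=Pvv^\dagger\in\mathcal X$, with $v$ taken from block $0$. Since $\langle V,Q\rangle=\langle V,R\rangle\to0$, (32) gives $\langle V,X-Q\rangle\ge1$ for large $s$. Therefore, for all $\eta\in[0,1]$,

$$\Phi^*\ge\Phi\big(Q+\eta(X-Q)\big)\ge\Phi(Q)+\eta-C\eta^2.$$

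Taking a small fixed $\eta$ shows that the nondecreasing function $\Phi(Q(t))$ stays bounded away from $\Phi^*$. ∎

## VI. Conclusions and Future Directions

Among replicator geometries with monotone mobility, the eigenvector law of exponential learning can be improved without losing universality, but only within a narrow margin. A nondecreasing mobility growing like $\log\log z$ still attains the sum capacity of every static MIMO multiple access channel, and it solves the misaligned link faster than every power of $t$. Any mobility in our class that achieves $\exp(-(\log t)^{1+\epsilon})$ on that link fails on some admissible objective. In particular, no geometry of this class is both universal and exponentially fast.

Our counterexample depends on the geometry and exhibits one failing trajectory, and its dimension grows as the threshold is approached. We do not determine the threshold in a fixed dimension, for infinitely differentiable objectives, or for sum rates alone. Oscillating mobilities and discrete-time schemes are also left for future work.
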